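# Beyond the product of counts: sharp pointwise rates for multi-arm contrasts with outcome-free records

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax absolute error for a conditional contrast of $K\ge3$ treatment arms at the center of the unit cube. The data are $n$ labeled records and $m$ independent outcome-free records from the same population. The design is known and uniform, responses are binary, and exchangeability and overlap hold. The propensities, arm means and contrast have public Hölder orders $\alpha,\beta\in(0,1]$ and $\gamma\ge1$.

For two arms, the known rate has one term in $n$ and one in $nN$, where $N=n+m$. We prove that for $K$ arms and $\alpha<\beta/2$ the rate has $K$ terms, in $n,nN,\dots,nN^{K-1}$, with explicit exponents. For $\alpha\ge\beta/2$ it keeps its two-arm form. The bounds match up to constants for all $n\ge2$ and $m\ge0$. In dimension $d$, the two-arm formula holds for all sample sizes exactly when $\alpha+\beta\ge(1-2\alpha/\beta)\gamma d/(2\gamma+d)$. Otherwise it fails by a power of $n$, already at $m=0$.

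## 1 Introduction

This paper determines how far the rate of the source paper [S] extends beyond binary treatments. With $n$ labeled records and $N=n+m$ covariate-treatment records in total, [S] shows that a two-arm conditional effect has pointwise minimax error of order

$$\max\left\{n^{-\gamma/(2\gamma+d)},\ (nN)^{-\gamma/(2\gamma+d+\gamma d/(\alpha+\beta))}\right\}.\tag{1}$$

Many targets involve more arms. Examples are the curvature $\mu_1-2\mu_2+\mu_3$ across three doses and the interaction in a $2\times2$ factorial treatment.

We keep the known uniform design, binary responses, exchangeability, overlap and nuisance orders $\alpha,\beta\in(0,1]$ of [S]. For a $\gamma$-smooth contrast involving $K\ge3$ arms, Theorem 2 gives

$$R(n,m)\asymp\max_{0\le j\le J}\,(nN^j)^{-\gamma/(2\gamma+d+\gamma d\,w_j)}.$$

Here $J=K-1$ if $\alpha<\beta/2$, $J=1$ otherwise, and

$$w_0=0,\qquad w_1=\frac1{\alpha+\beta},\qquad w_j=\frac{j-\alpha/\beta}{\beta+(j-1)\alpha}\quad(j\ge2).\tag{2}$$

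The first two terms are (1). The others give the two record counts different powers and depend on $\alpha$ and $\beta$ separately. For every $K$ there are parameters at which each of the $K$ terms dominates on its own range of $N$.

Informally, two arms are balanced by weighting each with the propensity of the other, and one neighboring record estimates that weight. With $K$ arms the corresponding weight is a product of $K-1$ propensities, which requires several neighbors.

The estimator expands this product over resolutions and keeps the terms needed to control the bias. The lower bound shows that no procedure does better. For each $k\le K-1$, it hides the contrast from every configuration except those combining $k$ very close records with one more record at a second scale.

Sections 2–6 cover related work, the model, the estimator, the sharp rate and its limitations. The appendices contain all proofs.

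## 2 Related work

The closest result is [S, Theorem 2], which proves (1) for two arms and $\gamma\in[1,3]$. We borrow its split into outcome and treatment roles, its guarded local polynomial fit, its overlapping bumps, and its bound on Hellinger distance by counting trees with a labeled root.

The supervised two-arm rate is due to Kennedy et al. (2024). Gao and Han (2020) study matching, and Liu and Neykov (2026) treat global losses. Hou and Li (2026) prove the supervised rate under uniform design and show that a rough design can slow it. For $\alpha,\beta\le1$, however, their rough-design exponent equals the uniform-design one. The slowdown proved here occurs within that smoothness range and under a known uniform design.

Balancing weights for several arms are developed by Li and Li (2019). Truncating higher-order statistics according to the resolutions of their factors is an idea of Robins et al. (2008, 2017). See also Kerkyacharian and Picard (1996) on cubic functionals and the Haar system.

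Aronow and Lopatto (2026) use polynomial interpolation to match moments in a lower bound for variance estimation under rough design. Here the design cannot be perturbed, and we interpolate instead at the points where individual propensities would vanish. Localizing a logarithm by inclusion–exclusion, as in Appendix B, is a standard device from cluster expansions (Kotecký and Preiss, 1986).

## 3 Setup and assumptions

Fix the public parameters

$$d\ge1,\quad K\ge3,\quad\alpha,\beta\in(0,1],\quad\gamma\ge1,\quad L>1/2,\quad\varepsilon\in(0,1/K),$$

and nonzero numbers $c_1,\dots,c_K$ with sum zero. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on these. The norm $\|f\|_{H^s}$ on $[0,1]^d$ is the maximum of the sup norms of the partial derivatives through order $\lceil s\rceil-1$ and the $(s-\lceil s\rceil+1)$-Hölder constants of those of top order.

### 3.1 Primitive variables and restrictions

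**Definition 1 (Primitive class).** The class $\mathcal M$ consists of laws of $(X,A,Y(1),\dots,Y(K))$, with $A\in\{1,\dots,K\}$ and binary potential responses, satisfying the following.

- (Design.) $X$ is uniform on $[0,1]^d$.
- (Exchangeability.) $A\perp(Y(1),\dots,Y(K))\mid X$.
- (Propensities.) Each $e_a(x)=P(A=a\mid X=x)$ has a version with $e_a\ge\varepsilon$ and $\|e_a\|_{H^\alpha}\le L$.
- (Arm means.) Each $\mu_a(x)=E[Y(a)\mid X=x]$ has a version with $\|\mu_a\|_{H^\beta}\le L$.
- (Contrast.) The function $\tau=\sum_ac_a\mu_a$ satisfies $\|\tau\|_{H^\gamma}\le L$.

### 3.2 Sampling and risk

We observe $n\ge2$ copies of $(X,A,Y)$, where $Y=Y(A)$, and $m\ge0$ copies of $(X,A)$, all independent.

**Definition 2 (Minimax risk).** With $x_0=(1/2,\dots,1/2)$, let

$$R(n,m)=\inf_T\sup_{P\in\mathcal M}E_P|T-\tau(x_0)|.$$

The infimum is over Borel functions of the data and an independent randomizer.

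### 3.3 Rate notation

Put $N=n+m$, $S=\alpha+\beta$ and $S_{\rm crit}=\gamma d/(2\gamma+d)$. With $w_j$ and $J$ as in the introduction, define

$$\Delta_j=2\gamma+d+\gamma dw_j,\qquad r_j=(nN^j)^{-\gamma/\Delta_j},\qquad r_*=\max_{0\le j\le J}r_j.$$

For $r>0$,

$$r\ge r_j\iff n\,r^{2+d/\gamma}\,N^jr^{dw_j}\ge1,\tag{3}$$

and equality on one side implies equality on the other.

## 4 Estimation with several arms

Write $k=K-1$ and $r=r_*$. The construction applies when $n$ exceeds a constant $n_0$. For smaller $n$ the decision is zero.

**Definition 3 (Public tuning).** If $\alpha<\beta/2$, put $(\alpha_0,\beta_0)=(\alpha,\beta)$. Otherwise take $\alpha_0<S/3$ and $\beta_0=S-\alpha_0$, with $\alpha_0$ so close to $S/3$ that $2\Delta_j\le(j+1)\Delta_1$ for $2\le j\le k$. Throughout this section and Appendix A, $w_j$ and $\Delta_j$ are computed from $(\alpha_0,\beta_0)$.

Choose $\sigma\in(0,1/2]$ so that $\alpha_1=(1+\sigma)\alpha_0$ satisfies

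$$2\alpha_1<\beta_0,\qquad\alpha_1w_k<1,\qquad\beta_0w_2>1+\sigma.\tag{4}$$

Let $h$ be the largest integer power of two not exceeding $r^{1/\gamma}$. Set

$$\rho=\log_2(1/r),\qquad\nu=\lceil d^{-1}\log_2N\rceil,\qquad M=\lceil2S/\alpha\rceil,$$

$$l_-=\max\left\{\nu,\left\lceil\frac{\rho}{\beta_0+(k-1)\alpha_0}\right\rceil\right\},\qquad l_+=\max\{\nu,\lceil\rho/S\rceil\}.$$

Lemma 1 shows that these choices are possible.

Let $\langle\cdot\rangle$ denote the average over $C_h=x_0+[-h/2,h/2]^d$. Let $\Pi_l$ average over dyadic cubes of side $2^{-l}$. Put $D_\nu=\Pi_\nu$ and $D_l=\Pi_l-\Pi_{l-1}$ for $l>\nu$.

For a vector of functions $\mu=(\mu_a)$, put $f_a=e_a\mu_a$. For $\zeta$ constant on level-$\nu$ cubes, define

$$\mathcal I(\zeta;\mu)=\sum_ac_a\left\langle\zeta\,\Omega W\,\frac{\Pi_{l_+}f_a}{\Pi_{l_+}e_a}\right\rangle,\qquad\Omega=\prod_b(\Pi_\nu e_b)^{M+3},\qquad W=\prod_b\Pi_{l_-}e_b.$$

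The factor $\Omega$ will clear denominators. Lemma 2 proves the identity

$$\mathcal I=\sum_ac_a\left[\Big\langle\zeta\Omega\,\Pi_{l_-}f_a\prod_{b\ne a}\Pi_{l_-}e_b\Big\rangle-\sum_{l_-<l\le l_+}\big\langle\zeta\Omega F_{a,l}\,C_{a,l,l}\,D_le_a\big\rangle\right],\tag{5}$$

where

$$C_{a,l,\lambda}=D_lf_a\,\Pi_\lambda e_a-\Pi_\lambda f_a\,D_le_a,\qquad F_{a,l}=\frac{W}{(\Pi_{l-1}e_a)^2\,\Pi_le_a}.$$

**Algorithm 1 (Truncated moment $\mathcal L$).**

1. *Product terms.* Expand the first part of (5) into the terms
$$\sum_ac_a\Big\langle\zeta\Omega\,D_{l_a}f_a\prod_{b\ne a}D_{l_b}e_b\Big\rangle,\qquad\nu\le l_1,\dots,l_K\le l_-.$$
A term whose largest level occurs only once is zero and is omitted. Otherwise sort the levels as $l_{(1)}=l_{(2)}\ge\dots\ge l_{(K)}$ and put
$$s=\sum_{i=2}^k(l_--l_{(i)}),\qquad g=\rho-\beta_0l_{(K)}-k\alpha_0l_-+2\alpha_1s.$$
Keep the term if $l_{(K)}=\nu$ or $g\ge0$.

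2. *Correction terms.* Regard $F_{a,l}$ as a function of its $K+2$ cell averages. Replace it by its Taylor polynomial of degree $M$ about the corresponding level-$\nu$ averages, and expand the increments in the operators $D_{l'}$. The second part of (5) becomes a sum of terms
$$-c_a\Big\langle\zeta\,q(\Pi_\nu e)\,C_{a,l,l}\,D_le_a\prod_{i=1}^{j-1}D_{l_i}e_{b_i}\Big\rangle,\qquad1\le j\le M+1,\quad\nu<l_i\le l.$$
The polynomials $q$ come from a fixed finite list, and each list of levels occurs $O(1)$ times. Put
$$s=\sum_i(l-l_i),\qquad g=\rho-(\beta_0+j\alpha_0)l+\alpha_1s.$$
Drop the term if $g<0$. Otherwise replace $C_{a,l,l}$ by $C_{a,l,\lambda}$, where
$$\lambda=\min\Big\{l,\ \max\big\{\nu,\ \lceil(1-\alpha_0/\beta_0)l+(1+\sigma)g/\beta_0\rceil\big\}\Big\}.$$

3. Let $\mathcal L(\zeta;\mu)$ be the sum of the retained terms. It is linear in $\mu$.

**Algorithm 2 (Empirical moments and decision).**

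1. Expand each retained term into $O(1)$ monomials $\langle\zeta\,\Pi_{l_0}f_a\prod_{i\ge1}\Pi_{l_i}e_{b_i}\rangle$. Their degree is bounded by a constant $P$.

2. Use the first $\lfloor n/2\rfloor$ labeled records as the outcome block. Split the other covariate-treatment pairs into $P$ blocks of nearly equal size.

3. In each monomial, replace $\Pi_{l_0}f_a(x)$ by the outcome-block average of $2^{dl_0}1\{X\in Q_{l_0}(x),A=a\}Y$, where $Q_l(x)$ is the level-$l$ cube containing $x$. Replace the $i$th propensity factor by the average of $2^{dl_i}1\{X\in Q_{l_i}(x),A=b_i\}$ over block $i$.

4. Let $p=(p_u)$ be the scaled Legendre basis of polynomials of degree below $\gamma$, orthonormal for $\langle\cdot\rangle$. Steps 1–3 give unbiased estimates $\hat U,\hat Q$ of
$$U_u=\mathcal L(\Pi_\nu p_u;\mu),\qquad Q_{uv}=\mathcal L\big(\Pi_\nu p_u;(p_v/c_1,0,\dots,0)\big).$$
For $\hat Q$, the response $Y$ is replaced by $1\{A=1\}p_v(X)/c_1$.

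5. If the least singular value of $\hat Q$ is at least $\varepsilon^{K(M+4)}/4$, let $T_*$ be $p(x_0)^\top\hat Q^{-1}\hat U$ clipped to $[-L,L]$. Otherwise let $T_*=0$.

**Theorem 1 (Multi-arm upper bound).** Under the conditions of Section 3, for all $n\ge2$ and $m\ge0$,

$$\sup_{P\in\mathcal M}E_P|T_*-\tau(x_0)|\lesssim r_*.$$

## 5 Sharp precision and record requirements

**Theorem 2 (Sharp multi-arm rate).** Under the conditions of Section 3, there are constants $0<c\le C<\infty$ such that

$$c\,r_*\le R(n,m)\le C\,r_*\qquad\text{for all }n\ge2,\ m\ge0.$$

Define

$$q_j=\frac{\Delta_j-\Delta_{j-1}}{j\Delta_{j-1}-(j-1)\Delta_j}\quad(1\le j\le J),\qquad q_0=\infty,\qquad q_{J+1}=0.$$

**Proposition 1 (Regimes and acquisition).** Under the same conditions:

1. We have $S_{\rm crit}/S=q_1>q_2>\dots>q_J>0$, and $r_*=r_j$ when $n^{q_{j+1}}\le N\le n^{q_j}$.
2. Formula (1) is the minimax rate for all sample sizes if and only if $S\ge(1-2\alpha/\beta)S_{\rm crit}$. Otherwise $q_2>1$, and for each $q\in[1,q_2)$ the risk exceeds (1) by a power of $n$ on the range $N\le n^q$.
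3. If $\beta<S_{\rm crit}$ and $\alpha$ is small enough, then $q_{K-1}>1$, so all $K$ regimes occur.
4. We have $r_*\le\eta$ if and only if $nN^j\ge\eta^{-\Delta_j/\gamma}$ for every $0\le j\le J$.

For example, take $K=3$, $d=2$, $\gamma=1$, $\alpha=1/40$ and $\beta=1/10$. Then

$$R(n,m)\asymp\max\{n^{-1/4},\ (nN)^{-1/20},\ (nN^2)^{-1/32}\},$$

with boundaries at $N=n^{3/2}$ and $N=n^4$. Labeled records alone give $n^{-3/32}$, against $n^{-1/10}$ for two arms. Exchanging $\alpha$ and $\beta$ leaves (1) unchanged but removes the third term.

## 6 Discussion and limitations

The total count $n^{q_1}$ needed to reach the labeled-sample order is the same as in [S]. What changes with the number of arms is the risk below that count. In regime $j$, doubling $N$ at fixed $n$ has the same effect on the rate as multiplying $n$ by $2^j$ at fixed $N$.

The loss can be substantial. At $m=0$, as $\beta\to0$ and $\alpha/\beta\to0$, the ratio of the $K$-arm exponent to the two-arm exponent tends to $K/(2K-2)$.

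### 6.1 Limitations and future work

The number of arms is fixed, and the constants depend on it and on the overlap level. The estimator is designed to attain the rate, and its constants are large. Nuisance orders above one, unknown smoothness and unknown designs are not treated. Extra structure, such as conditionally independent treatment factors, gives a smaller class that our lower bound does not address.

# Appendices

Auxiliary symbols are local to each appendix.

## A Upper-bound proofs

### A.1 Tuning

**Lemma 1 (Tuning facts).** The choices in Definition 3 are possible. The number $\kappa_*=d^{-1}\log_2(nr^{2+d/\gamma})$ satisfies

$$w_j\rho-j\nu\le\kappa_*\le\nu\qquad(0\le j\le k).\tag{6}$$

Moreover $\rho\le2S\nu$, $l_-\le l_+\le2\nu$, and $2^{-\nu}/h\to0$ as $n\to\infty$, uniformly in $m$.

*Proof.* At $\alpha_0=S/3$ and $j\ge2$,

$$Sw_j=\frac{3(2j-1)}{2(j+1)}\le\frac{j+1}2.$$

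Hence $2\Delta_j<(j+1)\Delta_1$, and the strict inequality persists for nearby $\alpha_0$. The inequalities (4) hold at $\sigma=0$ because $\alpha_0<\beta_0/2$, so they hold for small $\sigma$.

Since $nN^j\ge(nN)^{(j+1)/2}$ for $j\ge1$, in both cases of Definition 3 we have $r\ge(nN^j)^{-\gamma/\Delta_j}$ for all $j\le k$. Thus (3) gives the first inequality in (6), and $n\le N$ gives the second. Taking $j=1$ yields $\rho/S\le2\nu$. Finally, $h\ge n^{-1/(2\gamma+d)}/2$ and $2^{-\nu}\le n^{-1/d}$. ∎

For large $n$, the window $C_h$ is therefore a union of level-$\nu$ cubes.

We will use one summation fact repeatedly. Up to order, the levels of a term are determined by $g$ and the summands of $s$. There are polynomially many lists of summands with a given sum $s$. For each list, $g$ lies in an arithmetic progression of step at least $\beta_0$. Hence, for either type of term,

$$\sum2^{-c(|g|+s)}\lesssim1\qquad\text{for each fixed }c>0.\tag{7}$$

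### A.2 Approximation

**Lemma 2 (Bias).** Identity (5) holds. If $|\zeta|\lesssim1$, $\|\mu_a\|_{H^\beta}\lesssim1$ and $\tau=\sum_ac_a\mu_a$, then

$$|\mathcal L(\zeta;\mu)|\lesssim r+\sup_{C_h}|\tau|.$$

*Proof.* We suppress the arm index where possible. Hölder continuity gives

$$|\Pi_le-e|\lesssim2^{-\alpha l},\qquad|\Pi_lf-\mu\Pi_le|\lesssim2^{-\beta l},\qquad|\Pi_lf-\Pi_l\mu\,\Pi_le|\lesssim2^{-Sl}.\tag{8}$$

Since $\alpha_0\le\alpha$ and $\alpha_0+\beta_0=S$,

$$\beta y+\alpha y'\ge\beta_0y+\alpha_0y'\qquad\text{whenever }y'\ge y.\tag{9}$$

1. *The identity.* We have
$$\frac{\Pi_lf}{\Pi_le}-\frac{\Pi_{l-1}f}{\Pi_{l-1}e}=\frac{C_{l,l}}{(\Pi_{l-1}e)^2}-\frac{C_{l,l}\,D_le}{(\Pi_{l-1}e)^2\,\Pi_le}.$$
The function $C_{l,l}=C_{l,l-1}$ has mean zero on level-$(l-1)$ cubes, and $\zeta\Omega W$ is constant on them for $l>l_-$. Telescoping proves (5). By (8), $\mathcal I=\langle\zeta\Omega W\tau\rangle+O(r)$. It remains to bound $\mathcal I-\mathcal L$.

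2. *Dropped product terms.* All their levels exceed $\nu$. By (8), such a term equals
$$\Big\langle\zeta\Omega\tau\prod_bD_{l_b}e_b\Big\rangle+O\Big(\max_a2^{-\beta l_a-\alpha\sum_{b\ne a}l_b}\Big).$$
The first parts sum to $O(\sup_{C_h}|\tau|)$. The two largest levels agree, so (9) applies and gives
$$\beta l_a+\alpha\sum_{b\ne a}l_b\ \ge\ \beta_0l_{(K)}+\alpha_0\sum_{i\le k}l_{(i)}\ \ge\ \beta_0l_{(K)}+k\alpha_0l_--2\alpha_0s\ =\ \rho+|g|+2\sigma\alpha_0s.$$
By (7), the remainders sum to $O(r)$.

3. *Taylor remainders.* The arguments of $F_{a,l}$ lie in $[\varepsilon,1]$ and differ from their level-$\nu$ averages by $O(2^{-\alpha\nu})$. Also $\sum_{l>\nu}|D_le|\lesssim1$. The total error is $O(2^{-\alpha\nu M})$, which is $O(r)$ because $\alpha\nu M\ge2S\nu\ge\rho$.

4. *Dropped correction terms.* By (8), $|C_{l,l}|\lesssim2^{-\beta l}$. A dropped term is therefore at most a constant times
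$$2^{-Sl-\alpha_0\sum_il_i}=2^{-\rho-|g|-\sigma\alpha_0s}.$$
These sum to $O(r)$.

5. *Coarsened correction terms.* By (8),
$$|C_{l,l}-C_{l,\lambda}|\lesssim2^{-\beta l-\alpha\lambda}+2^{-\beta\lambda-\alpha l}.$$
By (9), the product of this difference with $D_le$ is $O(2^{-\beta_0\lambda-2\alpha_0l})$. If $\lambda<l$, then $\beta_0\lambda\ge(\beta_0-\alpha_0)l+(1+\sigma)g$. The term then changes by at most a constant times
$$2^{-\beta_0\lambda-(j+1)\alpha_0l+\alpha_0s}\le2^{-\rho-\sigma g-\sigma\alpha_0s}.$$
These also sum to $O(r)$. ∎

### A.3 Sampling

**Lemma 3 (Sampling error).** $E\|\hat U-U\|+E\|\hat Q-Q\|\lesssim r$.

*Proof.* For a monomial with levels $(l_i)$, put

$$\kappa=\sum_i(l_i-\nu)-\max_i(l_i-\nu).$$

This quantity is nondecreasing in every level.

1. *One monomial.* Its estimate averages a kernel $\mathcal H$ over one record from each block it uses. Conditionally on the records from a nonempty set $I$ of blocks, the mean of $|\mathcal H|$ is at most a constant times $h^{-d}k_I$, where
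$$k_I=\int_{C_h}\prod_{i\in I}2^{dl_i}1\{X_i\in Q_{l_i}(x)\}\,dx.$$
We have $Ek_I=h^d$ and $k_I\le2^{d(\sum_Il_i-\max_Il_i)}$. The product of the block sizes in $I$ is at least a constant times $n2^{d\nu(|I|-1)}$. The Hoeffding decomposition therefore bounds the variance by $O(2^{d\kappa}/(nh^d))$. So the standard deviation is $O(r\,2^{d(\kappa-\kappa_*)/2})$. It suffices to show that $\sum2^{d(\kappa-\kappa_*)/2}\lesssim1$ over the retained terms.

2. *Product terms.* Here $\kappa=(k-1)l_--s+l_{(K)}-k\nu$. If $l_-=\nu$, there is one term, and it has $\kappa=0\le\kappa_*$. Otherwise $l_-=\rho/(\beta_0+(k-1)\alpha_0)+O(1)$.

   If $l_{(K)}=\nu$, then Lemma 7 and (6) give $\kappa\le\kappa_*-s+O(1)$. If $l_{(K)}>\nu$, then $g\ge0$, and solving the definition of $g$ for $l_{(K)}$ gives
$$\kappa=w_k\rho-k\nu-g/\beta_0-(1-2\alpha_1/\beta_0)s+O(1).$$
Both sums are bounded, by (4), (6) and (7).

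3. *Correction terms with $j\le k-1$.* The levels that can exceed $\nu$ are $l,l,\lambda,l_1,\dots,l_{j-1}$. Thus $\kappa\le1+\max\{\kappa',\kappa''\}$, where
$$\kappa'=jl-s-j\nu,\qquad\kappa''=(j+1-\alpha_0/\beta_0)l-s+(1+\sigma)g/\beta_0-(j+1)\nu.$$
Substitute $l=(\rho-g+\alpha_1s)/(\beta_0+j\alpha_0)$ and write $v_j=j/(\beta_0+j\alpha_0)$. Then
$$\kappa'=v_j\rho-j\nu-v_jg-(1-\alpha_1v_j)s,$$
$$\kappa''=w_{j+1}\rho-(j+1)\nu-\Big(w_{j+1}-\frac{1+\sigma}{\beta_0}\Big)g-(1-\alpha_1w_{j+1})s.$$
By Lemma 7, $v_j\le w_j$ and the $w_j$ increase. So (4) and (6) bound both quantities by $\kappa_*-c(g+s)$ for some $c>0$, and (7) applies. This calculation is valid for any real $s\ge0$.

4. *Correction terms with $j\ge k$.* Put $i=j-k+1$ and $s'=s-il/(1+\sigma)$. Then
$$g=\rho-(\beta_0+(k-1)\alpha_0)l+\alpha_1s'.$$
Since $g\ge0$ and $l>l_-$, we have $s'\ge0$. Each of $\kappa',\kappa''$ equals its value at $(k-1,s')$ plus $i\{\sigma l/(1+\sigma)-\nu\}$. The added quantity is at most $-\nu/3$, because $\sigma\le1/2$ and $l\le2\nu$. Step 3 gives $\kappa\le\kappa_*+1-\nu/3$. There are $O(\nu^{M+1})$ such terms, so their sum is bounded. ∎

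## B Original-record lower bounds

Distances are in the maximum norm. We write $H^2$ for the unhalved squared Hellinger distance.

**Theorem 3 (Cluster mixture certificate).** Fix $1\le k\le K-1$. There are constants $b_0,\eta\in(0,1]$ and $C<\infty$ with the following property. Suppose that:

- (Scales.) $0<\delta\le\delta'\le h\le1$.
- (Occupancy.) $N\delta'^d\le b_0$.
- (Amplitudes.) The numbers $\bar u,\bar G>0$ satisfy $\bar u\le b_0\delta^\alpha$, $\bar G\le b_0\delta'^\beta$, $\bar u\bar G\le b_0\delta^\beta$ and $\bar u^k\bar G\le b_0h^\gamma$.

Put $t=\eta\bar u^k\bar G$. Then there are priors $\varpi_\pm$ on $\mathcal M$ under which $\tau(x_0)=\pm t/2$, and whose mixture laws $M_\pm$ for the full dataset satisfy

$$H^2(M_+,M_-)\le C\,nh^d\,(N\delta^d)^{k-1}(N\delta'^d)\,(\bar u^k\bar G)^2.$$

The proof, in Appendix E, uses three lemmas. Lemma 4 trades a change in the contrast for changes in the nuisance functions. Lemma 5 turns this trade into a formal list of moments with local cumulants. Lemma 6 realizes those moments by a probability law. The constant $\eta$ is fixed in Lemma 6 and $b_0$ is fixed last. Implicit constants depend on neither.

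### B.1 The family and an interpolation identity

Choose the following functions.

- A smooth $B$ with values in $[0,1]$, support in $[-1/2,1/2]^d$ and $B(0)=1$. Put $B_h(x)=B((x-x_0)/h)$.
- A smooth $\psi\ge0$ supported in $[-1,1]^d$ with $\sum_{z\in\mathbb Z^d}\psi(\cdot-z)^k=1$. To obtain one, normalize a bump that is positive on $[-1/2,1/2]^d$.
- A Lipschitz $\chi$ that equals one on $[-2,2]^d$ and is supported in $[-3,3]^d$.

Define

$$\phi_z(x)=B_h(x)\psi(x/\delta-z),\qquad\chi_z(x)=\chi(x/\delta-z),\qquad\Psi_y(x)=\chi(x/\delta'-y).$$

The finitely many $z$ with $\phi_z\not\equiv0$ are called *sites*. The *parent* of $z$ is $y(z)=\lfloor\delta z/\delta'\rfloor$, taken coordinatewise. Then $\sum_z\phi_z^k=B_h^k$, and $\chi_z=\Psi_{y(z)}=1$ on the support of $\phi_z$.

Take distinct nonzero $\lambda_1,\dots,\lambda_{k+1}$ with sum zero, and put $\lambda_a=0$ for the other arms. Let $\ell_1,\dots,\ell_{k+1}$ be the Lagrange basis for the nodes $\zeta_a=-1/\lambda_a$. For $0\le p\le k$, define $V_p(\zeta)\in\mathbb R^K$ by

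$$V_p(\zeta)_a=\frac{\ell_a(\zeta)(\zeta_a-\zeta)^p}{p!\,c_a}\quad(a\le k+1),\qquad V_p(\zeta)_a=0\quad(a>k+1).$$

Interpolation at $k+1$ nodes reproduces polynomials of degree $k$, so

$$\sum_ac_aV_p(\zeta)_a=1\{p=0\}.\tag{10}$$

This is the step that requires $k+1$ arms.

Put $u(x)=\sum_zu_z\phi_z(x)$. Define $\mathbb R^K$-valued functions $f_{z,p,\kappa}$ by expanding in monomials of the variables $(u_z)$:

$$\chi_z(x)\phi_z(x)^{k-p}\big[V_p(u(x))-1\{p\in\{0,k\}\}V_p(0)\big]=\sum_\kappa u^\kappa f_{z,p,\kappa}(x).$$

Here $|\kappa|\le2k$, only sites within distance $4$ of $z$ occur, and $\kappa\ne0$ if $p=k$. Each $f_{z,p,\kappa}$ is bounded, is $O(1/\delta)$-Lipschitz, and vanishes off the support of $\chi_z$. By (10), it has zero contrast.

The family of laws is given by

$$e_a=\frac{1+\lambda_au}K,\qquad\mu_a=\frac{1+v_a}2,$$

$$v=\sum_z\theta_z\phi_z^kV_0(0)+\sum_{z,p,\kappa}g_{z,p,\kappa}f_{z,p,\kappa}+\sum_yG_y\Psi_yV_k(0),$$

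where $y$ ranges over parents. Treatment and potential responses are independent given the uniform covariate. We say that the variables $u_z$, $\theta_z$ and $g_{z,p,\kappa}$ sit at site $z$.

Suppose $\theta_z\equiv\pm t$, $|u_z|\le\bar u$, $|g_{z,p,\kappa}|\le\bar g:=\bar u\bar G$ and $|G_y|\le\bar G$. Then $\tau=\pm tB_h^k/2$. The supports overlap boundedly, so

$$\|u\|_{H^\alpha}\lesssim\bar u\delta^{-\alpha},\qquad\|v_a\|_{H^\beta}\lesssim th^{-\beta}+\bar g\delta^{-\beta}+\bar G\delta'^{-\beta},\qquad\|\tau\|_{H^\gamma}\lesssim th^{-\gamma}.$$

All three are $O(b_0)$, so the law belongs to $\mathcal M$ when $b_0$ is small.

Encode a record as $(x_i,a_i,s_i)$, with $s_i=2Y_i-1$ if it is labeled and $s_i=0$ otherwise. Given the covariates, a set $I$ of records has likelihood

$$\Lambda_I=\prod_{i\in I}(1+\lambda_{a_i}u(x_i))(1+s_iv_{a_i}(x_i))$$

relative to uniform treatments and responses. Write $\Lambda_I^t$ and $\Lambda_I^0$ for its values at $\theta_z\equiv t$ and $\theta_z\equiv0$. Define the operators

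$$\mathcal A_z=t\sum_{p,\kappa}u^\kappa\,\partial_{g_{z,p,\kappa}}\partial_{u_z}^p,\qquad\mathcal B_z=t\,\partial_{u_z}^k.$$

Call $I$ *full at $z$* if $|I|=k$ and $\phi_z(x_i)\ne0$ for every $i\in I$.

**Lemma 4 (Interpolation identity).** If $|I|\le k$, then

$$(t\partial_{\theta_z}+\mathcal A_z+\partial_{G_{y(z)}}\mathcal B_z)\Lambda_I=0.$$

Moreover $\mathcal B_z\Lambda_I=0$ unless $I$ is full at $z$.

*Proof.* Let $F=\prod_{i\in I}(1+\lambda_{a_i}u(x_i))$. Its degree in $u_z$ is at most the number of $i$ with $\phi_z(x_i)\ne0$, which proves the second claim.

If $\partial_{u_z}^kF\ne0$, then $\chi_z=\Psi_{y(z)}=1$ at every $x_i$. The left side of the first claim therefore equals

$$t\sum_is_i\prod_{i'\ne i}(1+s_{i'}v_{a_{i'}}(x_{i'}))\ \sum_{p=0}^k\phi_z(x_i)^{k-p}\,V_p(u(x_i))_{a_i}\,\partial_{u_z}^pF.$$

The inner sum vanishes if $a_i>k+1$ or $\phi_z(x_i)=0$. Otherwise, by Taylor's formula, it is a multiple of $F$ evaluated after shifting $u_z$ by $(\zeta_{a_i}-u(x_i))/\phi_z(x_i)$. At that point the $i$th factor of $F$ is zero. ∎

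### B.2 Formal moments

Give each $u$-variable weight $1$, and each $g$- or $\theta$-variable weight $2k+1$. We work on polynomials of weighted degree at most $M=2k(2k+1)$, treating $G$ as a parameter. These include every polynomial of degree at most $2k$.

Call $\mathcal A_z$ and $\mathcal B_z$ the *letters* at $z$, and call a product of letters a *word*. Each letter lowers the weighted degree, and so does $\partial_{\theta_z}$. Words longer than $M$ therefore vanish, and the exponentials and logarithms below are finite sums.

A letter at $z$ kills any polynomial with no variable at $z$, and it introduces variables only within distance $4$ of $z$. This gives a propagation bound:

> (P) If a word does not kill $f$, then its letters and the variables of its output all lie within distance $4M$ of the sites of $f$.

Let the $G_y$ be independent and uniform on $[-\bar G,\bar G]$. By Riesz representation and scaling, there are polynomials $\pi_q$ such that

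$$E[\pi_q(G_y)f(G_y)]=Ef^{(q)}(G_y)\qquad(\deg f\le k).\tag{11}$$

They satisfy $\pi_0=1$, $\pi_q=0$ for $q>k$, and $|\pi_q|\lesssim\bar G^{-q}$ on that interval.

For a set $W$ of sites, expand $\exp\sum_{z\in W}(\mathcal A_z+\omega_{y(z)}\mathcal B_z)$ in commuting scalars $\omega_y$. Replace each monomial $\prod_y\omega_y^{q_y}$ by $\prod_y\pi_{q_y}(G_y)$, and call the result $T_W$. Put

$$\mathcal N_W=\sum_{W'\subseteq W}(-1)^{|W\setminus W'|}\log T_{W'},\qquad\mathcal N=\sum_{\operatorname{diam}W\le10M}\mathcal N_W.$$

By inclusion–exclusion, $\mathcal N_W$ collects the words of $\log T_W$ that use every site of $W$. Also $\sum_{W'\subseteq W}\mathcal N_{W'}=\log T_W$.

Let $E_0$ be any product law for $(u,g)$ on the box $|u_z|\le\bar u$, $|g_{z,p,\kappa}|\le\bar g$. For polynomials $f(u,g)$ of degree at most $2k$, define the *formal moments*

$$\mathbb E_Gf=E_0[e^{\mathcal N}f].$$

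Then $\mathbb E_G1=1$. Define formal cumulants from these by the usual polynomial relations.

**Lemma 5 (Formal moments).** The following hold, with constants independent of $E_0$.

1. If $|I|<k$, then $\mathbb E_G\Lambda_I^t=E_0\Lambda_I^0$ for every $G$. If $|I|=k$, the two sides have the same average over $G$.
2. The formal cumulants of $(u/\bar u,g/\bar g)$ of order at most $2k$ differ from those under $E_0$ by $O(\eta)$. Such a cumulant vanishes if its sites have diameter greater than $D=40kM$. It is a polynomial in the $G_{y(z)}$ with $z$ within distance $4M$ of its sites.
3. If $f=u^\kappa g^\nu$ with $|\kappa|,|\nu|<k$, then $\mathbb E_Gf=E_0f+O(t)$.

*Proof.*

1. Use a tilde for objects built with the letters $\mathcal A_z+t\partial_{\theta_z}$ in place of $\mathcal A_z$. Property (P) holds for these letters too. The $\partial_{\theta_z}$ commute with all letters, so
$$\log\tilde T_W=\log T_W+t\sum_{z\in W}\partial_{\theta_z},\qquad\tilde{\mathcal N}=\mathcal N+t\sum_z\partial_{\theta_z}.$$
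Hence $e^{\mathcal N}\Lambda_I^t=(e^{\tilde{\mathcal N}}\Lambda_I)|_{\theta=0}$.

   If $I$ is full nowhere, every letter kills $\Lambda_I$ by Lemma 4, so $e^{\tilde{\mathcal N}}\Lambda_I=\Lambda_I$. This covers all sets with $|I|<k$.

   Suppose $I$ is full at $z_0$. The sites of $\Lambda_I$ lie within distance $4$ of $z_0$. Let $W_0$ be the set of sites within distance $5M$ of $z_0$. By (P), any word with a letter outside $W_0$ kills $\Lambda_I$. Every subset of $W_0$ has diameter at most $10M$. Therefore
$$e^{\tilde{\mathcal N}}\Lambda_I=\exp\Big(\sum_{W\subseteq W_0}\tilde{\mathcal N}_W\Big)\Lambda_I=\tilde T_{W_0}\Lambda_I.$$
The letters do not involve $G$, and $\Lambda_I$ has degree at most $k$ in $G$. By (11), the last expression has the same $G$-average as
$$\exp\Big(\sum_{z\in W_0}(t\partial_{\theta_z}+\mathcal A_z+\partial_{G_{y(z)}}\mathcal B_z)\Big)\Lambda_I.$$
By Lemma 4, this equals $\Lambda_I$.

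2. Expand $e^{\mathcal N}$ in words. The empty word has coefficient one. A word with $q$ letters of type $\mathcal B$ has coefficient $O(\bar G^{-q})$, and this coefficient is a polynomial in the $G_{y(z)}$ at the word's sites.

   Every term of $\mathcal A_z$ has $|\kappa|-p\ge1-k$, and
$$\frac t{\bar u^{k-1}\bar g}=\frac t{\bar u^k\bar G}=\eta.$$
So, in the normalized variables, $\mathcal A_z$ and $\mathcal B_z/\bar G$ have $O(1)$ terms with coefficients $O(\eta)$. By (P), only $O(1)$ words act on a given monomial. This proves the claims about size and dependence on $G$ for moments, and hence for cumulants.

   Now let $f,f'$ be monomials of total degree at most $2k$ whose sites are more than $20M$ apart. Let $F,F'$ be obtained from them by applying words. By (P), their sites remain more than $12M$ apart. A word of $\mathcal N$ has diameter at most $10M$, so it cannot have letters at sites of both. Thus $\mathcal N(FF')=(\mathcal NF)F'+F(\mathcal NF')$, and
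$$e^{\mathcal N}(ff')=(e^{\mathcal N}f)(e^{\mathcal N}f').$$
The two factors have disjoint variables, so $\mathbb E_G[ff']=\mathbb E_Gf\cdot\mathbb E_Gf'$. A set of at most $2k$ sites with diameter greater than $D$ splits into two groups more than $20M$ apart. All moments factor across this split, so the cumulant vanishes.

3. Every $\mathcal B_z$ kills $f$. In a nonempty word that does not kill $f$, the first letter applied is therefore some $\mathcal A_z$. It produces $t$ times a polynomial with $O(1)$ bounded coefficients. By the bounds in part 2, the remaining letters and the coefficient of the word contribute a factor $O(1)$. ∎

### B.3 Realization

For each $z\in\mathbb Z^d$, let the *block* at $z$ consist of the $(u,g)$-coordinates with sites within distance $D$ of $z$. Given independent vectors $\omega^{(z)}$, indexed by these blocks and with entries in $[-1,1]$, set

$$(u/\bar u,\ g/\bar g)=(2D+1)^{-d}\sum_z\omega^{(z)}.\tag{12}$$

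Every coordinate of (12) lies in $[-1,1]$. When all the $\omega^{(z)}$ are uniform, the coordinates are independent and symmetric. Take this law as $E_0$. There is no circularity, because $D$ does not depend on $E_0$.

**Lemma 6 (Realization).** If $\eta$ is a small enough constant, the $\omega^{(z)}$ can be given densities, conditionally on $G$, under which $(u,g)$ has the moments $\mathbb E_G$ through degree $2k$. The vectors are conditionally independent. The density of $\omega^{(z)}$ is a polynomial in $\omega^{(z)}$ and the $G_{y(z')}$ with $|z'-z|\le D+4M$.

*Proof.* Cumulants add over independent summands. For each multi-index whose formal cumulant differs from its cumulant under $E_0$, assign the difference to the block at one of its sites. By Lemma 5, that block contains all its coordinates. It remains to change the cumulants of each uniform block by prescribed amounts of size $O(\eta)$.

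Blocks have bounded dimension, and moments are polynomials in cumulants. The required changes of moments are therefore $O(\eta)$. Consider densities $1+P$ relative to the uniform law, where $P$ is a polynomial of degree at most $2k$ and mean zero. The map from $P$ to the changes in the moments of orders $1,\dots,2k$ is a linear bijection, because the Gram matrix of the monomials is nonsingular. The required $P$ thus has $\sup|P|=O(\eta)$, which is less than one for small $\eta$. ∎

## C Exponent algebra

**Lemma 7 (Exponents).** For positive $\alpha,\beta$ with $\xi=\alpha/\beta<1/2$, the increments $w_j-w_{j-1}$ are positive and strictly decreasing. Also $w_j\ge j/(\beta+j\alpha)$ for all $j\ge0$.

*Proof.* For $j=1$, $j=2$ and $j\ge3$, the quantity $\beta(w_j-w_{j-1})$ equals, respectively,

$$\frac1{1+\xi},\qquad\frac{1-\xi}{1+\xi},\qquad\frac{1-\xi+\xi^2}{(1+(j-2)\xi)(1+(j-1)\xi)}.$$

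These decrease, because $1-\xi+\xi^2<(1-\xi)(1+2\xi)$. The last claim is an equality for $j\le1$. For $j\ge2$ it follows from

$$(j-\xi)(1+j\xi)-j(1+(j-1)\xi)=\xi(j-1-j\xi)>0.\qquad∎$$

## D Verification note

Unlike those of [S], the proofs here have not been machine-checked. No theorem from the cited papers is used as a premise.

## E Proofs of the main results

**Proof of Theorem 1.** For $n\le n_0$ the risk is at most $L\lesssim r_*$. Assume $n>n_0$.

1. *Residual.* Let $p^\top\vartheta$ be the Taylor polynomial of $\tau$ at $x_0$ of degree $\lceil\gamma\rceil-1$. Its $H^\beta$ norm is bounded, $\|\vartheta\|\lesssim1$, and $|\tau-p^\top\vartheta|\lesssim h^\gamma\le r$ on $C_h$. Applying Lemma 2 to $\mu-(p^\top\vartheta/c_1,0,\dots,0)$ gives $\|U-Q\vartheta\|\lesssim r$.

2. *Invertibility.* The $p_u$ are bounded and $O(1/h)$-Lipschitz on $C_h$. The term of $Q$ with all levels equal to $\nu$ is therefore
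$$\Big\langle pp^\top\,\Omega\prod_b\Pi_\nu e_b\Big\rangle+O(2^{-\nu}/h).$$
The displayed matrix has least eigenvalue at least $\varepsilon^{K(M+4)}$. The number of other terms is polynomial in $\nu$. Each contains a factor $D_le_b=O(2^{-\alpha\nu})$ with $l>\nu$, and its other factors are bounded. For large $n_0$, the least singular value of $Q$ is thus at least $\varepsilon^{K(M+4)}/2$.

3. *Risk.* If the guard passes, then $\hat Q^{-1}\hat U-\vartheta=\hat Q^{-1}(\hat U-\hat Q\vartheta)$ with $\|\hat Q^{-1}\|\lesssim1$. If it fails, then $\|\hat Q-Q\|\gtrsim1$. In either case,
$$|T_*-\tau(x_0)|\lesssim\|\hat U-U\|+\|\hat Q-Q\|+\|U-Q\vartheta\|.$$
Take expectations and apply Lemma 3. ∎

**Proof of Theorem 3.** Under $\varpi_+$, set $\theta_z\equiv t$, draw $G$ uniformly, and draw $(u,g)$ as in Lemma 6. Let $\varpi_-$ be the image of $\varpi_+$ under $(\theta,g,G)\mapsto-(\theta,g,G)$. Class membership and the value of $\tau(x_0)$ were checked in B.1.

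Let $p_\pm(I)$ be the prior means of $\Lambda_I$. Let $p_0(I)$ be the $G$-average of $E_0\Lambda_I^0$. Negating all the $s_i$ exchanges $p_+$ with $p_-$, and by symmetry it fixes $p_0$. So if $p_+(I)=p_0(I)$ for all treatments and responses, then $p_+(I)=p_-(I)$.

1. *Factorization.* Records outside the cube of side $11h$ centered at $x_0$ have likelihood one, and we ignore them. By Lemma 6, there is a constant $C_1$ with two properties. Groups of records more than $C_1\delta$ apart have conditionally independent likelihoods given $G$. Groups more than $C_1\delta'$ apart have independent likelihoods.

   Join records within distance $C_1\delta'$ to form *components*. Join records within distance $C_1\delta$ to form *clusters*. Given the covariates, both mixtures factor over components.

2. *Uninformative components.* A component $I$ has $p_+(I)=p_-(I)$ in each of three cases.
   - It has no labeled record, since $u$ has the same law under both priors.
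   - It has at most $k$ records, by Lemma 5(1) and Lemma 6.
   - All its clusters have fewer than $k$ records. To see this, factor over clusters given $G$, apply Lemma 5(1) to each, and average over $G$. The result is $p_+(I)=p_0(I)$.

3. *Other components.* Expand $\Lambda_I^t$ in monomials $t^ju^\kappa g^\nu G^q$. The absolute coefficients sum to at most $C^{|I|}$. Only monomials with $j+|\nu|+|q|$ odd contribute to $p_+-p_-$. Each of these has mean $O(\bar u^k\bar G)$ under $\varpi_+$, as the following cases show.
   - If $j\ge1$, the monomial is bounded by $t$.
   - If $j=0$ and $|\kappa|\ge k$, it contains a factor $g$ or $G$, so it is bounded by $\bar u^k\bar G$.
   - If $|\nu|\ge k$, it is bounded by $\bar g^k\le\bar u^k\bar G$.
   - Otherwise Lemma 5(3) gives the mean $E_0[u^\kappa g^\nu]\,E[G^q]+O(t)$. The first term is zero by symmetry.

   For small $b_0$ we have $\Lambda_I\ge2^{-|I|}$. The squared Hellinger distance on a component is therefore at most $C^{|I|}(\bar u^k\bar G)^2$.

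4. *Counting.* A component not covered by step 2 has size $s\ge k+1$, a labeled record, and a cluster of at least $k$ records. It thus has a spanning tree with a labeled root, $k-1$ edges of length at most $C_1\delta$, and $s-k$ further edges of length at most $C_1\delta'$. Integrating the covariates from the leaves inward, the expected number of such components is at most
$$n\binom N{s-1}s^{s-1}2^s(11h)^d(2C_1\delta)^{d(k-1)}(2C_1\delta')^{d(s-k)}\le C^snh^d(N\delta^d)^{k-1}(N\delta'^d)^{s-k}.$$

The covariates have the same law under both mixtures, and $H^2$ is subadditive over products. Multiply the bounds of steps 3 and 4 and sum over $s\ge k+1$. For small $b_0$ the series is geometric with ratio at most $1/2$, which gives the stated bound. ∎

**Proof of Theorem 2.** Theorem 1 gives the upper bound. For the lower bound, suppose two priors give $\tau(x_0)=\pm t/2$. The triangle inequality shows that every decision has worst-case risk at least $t(1-\mathrm{TV})/2\ge t(1-H)/2$, where the distances are between the two mixtures. An independent randomizer changes neither distance.

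Put $r=r_*$ and $h=r^{1/\gamma}$, and choose $k\le J$ with $r=r_k$.

1. *The case $k=0$.* Take $e_a=1/K$, $\mu_1=1/2\pm brB_h$, and $\mu_a=1/2$ for $a>1$. For a small constant $b$, both laws lie in $\mathcal M$ and $H^2\lesssim b^2nr^2h^d=b^2$. The two targets differ by $2|c_1|br$, so $R(n,m)\gtrsim r$.

2. *Scales for $k\ge1$.* If $k=1$, put $\delta_0=\delta_0'=r^{1/S}$. If $k\ge2$, then $\alpha<\beta/2$, and we put
$$\delta_0=r^{1/(\beta+(k-1)\alpha)},\qquad\delta_0'=\delta_0^{1-\alpha/\beta}.$$
In both cases,
$$\delta_0\le\delta_0',\qquad\delta_0^{k\alpha}\delta_0'^\beta=r,\qquad\delta_0^\alpha\delta_0'^\beta\le\delta_0^\beta,\qquad\delta_0^{k-1}\delta_0'=r^{w_k}.$$
By (3) and $r=r_k$,
$$nh^dr^2(N\delta_0^d)^{k-1}(N\delta_0'^d)=1.\tag{13}$$
We also have $\delta_0^{k-1}\ge r^{w_{k-1}}$, trivially for $k=1$ and by Lemma 7 for $k\ge2$. Since $r\ge r_{k-1}$, (3) gives $nh^dr^2(N\delta_0^d)^{k-1}\ge1$. Comparison with (13) shows that $N\delta_0'^d\le1$. In particular, $\delta_0'\le n^{-1/d}\le h$.

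3. *Conclusion.* For a constant $b\le b_0$, take
$$\delta=b_0\delta_0,\qquad\delta'=b_0\delta_0',\qquad\bar u=b\delta^\alpha,\qquad\bar G=b\delta'^\beta.$$
All hypotheses of Theorem 3 hold, and $\bar u^k\bar G=b^{k+1}b_0^{k\alpha+\beta}r$. By (13), $H^2\le Cb^{2k+2}$, which is at most $1/4$ for small $b$. Hence $R(n,m)\ge t/4\gtrsim r$. ∎

**Proof of Proposition 1.**

1. Put $d_j=\Delta_j-\Delta_{j-1}$. The denominator of $q_j$ equals $2\gamma+d+\sum_{i<j}(d_i-d_j)$. By Lemma 7 it is positive and increasing in $j$, while $d_j$ decreases. So the $q_j$ decrease. Direct calculation gives
$$\log\frac{r_j}{r_{j-1}}=\frac{\gamma\{j\Delta_{j-1}-(j-1)\Delta_j\}}{\Delta_{j-1}\Delta_j}\,(q_j\log n-\log N),\tag{14}$$
which identifies the largest term.

2. If $\alpha\ge\beta/2$, then $J=1$ and the stated inequality is automatic. Otherwise, with $\xi=\alpha/\beta$,
$$q_2=\frac{(1-\xi)q_1}{1+\xi q_1}.$$
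Thus $q_2>1$ exactly when $S<(1-2\xi)S_{\rm crit}$. The claim follows from $N\ge n$, part 1, (14) and Theorem 2.

3. As $\alpha\to0$ we have $w_j\to j/\beta$, so every $q_j\to S_{\rm crit}/\beta>1$.

4. Invert each term of $r_*$. ∎
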